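# Limits of Mean-Field Stability Analysis for Inhomogeneous CSMA with Multi-Packet Reception

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a mean-field model can predict the stability of inhomogeneous persistent CSMA with symmetric multi-packet reception (MPR). We assume that the success probability of a packet is non-increasing in the number of simultaneous transmissions and vanishes beyond $M$ of them. The length of a busy period is fixed, and the number of users tends to infinity before $M$ does. We prove that the fixed-point equations of Ashrafi, Feng and Roy determine the stability region up to a worst-case factor $\Theta(M/\log M)$ in the arrival rates, and no better. An explicit test achieves the factor $(1+o(1))M/\ln M$. The lower bound applies to every test based on these equations, even for all-or-nothing channels with a unimodal throughput function. Knowing the full mean-field dynamics saves at most a logarithmic factor: for large $M$, we construct two channels with the same per-packet success probabilities whose stability thresholds, for the same users, differ by a factor $\Omega(M/\log^2M)$.

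**Keywords:** Stability Region, Mean-Field Approximation, Inhomogeneous CSMA, Multi-packet Reception, Metastability, Lower Bounds

## 1. Introduction

An access point with multi-packet reception (MPR) can recover packets from overlapping transmissions. To plan a network around such a receiver, one needs to know which arrival rates keep all queues stable. This is hard when users differ in their arrival rates and transmission probabilities, because the service of each queue depends on which other queues are empty.

Ashrafi, Feng and Roy [1] approached the problem for persistent CSMA by a mean-field approximation. They reduce a large network to one equation per user class, and call it globally stable when the equations have a unique solution. They describe the approximation as asymptotically exact and defer the proof. Their main model is all-or-nothing MPR, where simultaneous packets succeed or fail together, and they suggest that general symmetric MPR behaves in essentially the same way.

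One could try to improve their criterion by drawing more information from the same equations, or by using the full mean-field dynamics. This paper bounds what any such improvement can achieve. Our results concern channels whose per-packet success probability is non-increasing in the number of transmissions and is zero beyond $M$ of them. The contributions are the following.

- We give an explicit stability test that uses only the coefficients of the equations in [1]. In large networks it loses at most a factor $(1+o(1))M/\ln M$ in the arrival rates.
- We show that every test based on these coefficients loses a factor $\Omega(M/\log M)$ in the worst case. This holds for all-or-nothing MPR under the unimodality assumption of [1].
- We show that replacing all-or-nothing decoding by independent decoding can lower the stability threshold by a factor $\Omega(M/\log^2M)$. The users, the per-packet success probabilities and the mean-field dynamics all stay the same.

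The lower bounds are worst-case results for large $M$ and prescribed transmission probabilities. The constants are not optimized.

## 2. Related Work

Symmetric MPR was introduced by Ghez, Verdú and Schwartz [3]. In their infinite-user model, the stability threshold depends only on the mean numbers of decoded packets. The conditions of Naware, Mergen and Tong [4] for two users and for identical users likewise involve only marginal success probabilities. The mean-field treatment of inhomogeneous users with MPR is due to [1]; see also [2].

For finitely many users, Rao and Ephremides [5], Szpankowski [6], and Borst, Jonckheere and Leskelä [7] obtain stability conditions by saturating some of the queues. Beyond two users, the exact conditions involve stationary laws that are sensitive to details of the model. Bordenave, McDonald and Proutière [8] proved that the sensitivity to the arrival process disappears in large networks on the collision channel. When the transmission probabilities sum to at most one, their mean-field region is asymptotically exact. This is the closest positive result, and our Propositions 2 and 3 are conditions of the kind found in [5]–[8]. Our contribution is to find the worst-case order of the gap between them and to show that no test can avoid it.

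Mean-field predictions are known to fail in several ways. Vvedenskaya and Suhov [9] studied metastability in multiple access. Benaïm and Le Boudec [10] showed that a unique fixed point need not attract the dynamics. Baccelli *et al.* [11] described finite networks that diverge although their limit has a stationary regime. Recently, Combes, Mathieu and Bonald [12] showed that decoupling can give wrong predictions for exponential backoff. These results refute particular predictions. Our examples rule out all rules based on the mean-field model, and we know of no earlier bound of this kind for MPR.

The principle that noise decides which of several attractors dominates is due to Freidlin and Wentzell [13]; see [14] for networks. We use it as a guide and prove the estimates directly. Lemma 1 adapts the method of induced chains [15] and the invariant-measure criterion for stochastic persistence [16].

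## 3. System Model

### 3.1 Network Model

We use the model of [1]. There are $N$ users with infinite buffers, divided into a fixed number $V$ of classes. Class $v$ has $N_v$ users, with $N_v/N\to\beta_v>0$. Each of them receives a packet in each time slot with probability $\tilde\lambda_v/N$, independently of everything else, and has transmission probability $p_v=\tilde p_v/N$. The constants $\tilde\lambda_v$ and $\tilde p_v$ are positive. Put
$$
a_v=\beta_v\tilde p_v,\qquad r_v=\tilde\lambda_v/\tilde p_v,\qquad A_k=a_1+\dots+a_k,
$$
and number the classes so that $r_1\ge\dots\ge r_V$.

### 3.2 Symmetric MPR Model

When $L$ packets are sent together, exactly $k$ are decoded with probability $q_{k,L}$. All subsets of size $k$ are equally likely.

**Definition 1 (Profile).** The *profile* of a channel is the sequence of per-packet success probabilities $s_L=\sum_k(k/L)q_{k,L}$. It is *monotone of order $M$* if $s_1>0$, $s_1\ge s_2\ge\cdots$, and $s_L=0$ for $L>M$.

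All profiles in this paper are monotone of order $M$. Two channels with a given profile are of special interest.

**Definition 2 (Decoding rules).** Under *all-or-nothing decoding*, all $L$ packets are decoded with probability $s_L$, and otherwise none is. Under *independent decoding*, each packet is decoded with probability $s_L$, independently of the others.

### 3.3 Persistent CSMA

Time is divided into super slots. At the start of each one, every nonempty class-$v$ user transmits independently with probability $p_v$. The super slot lasts one time slot if nobody transmits, and $\tau\ge1$ time slots otherwise. At its end, decoded packets leave and new packets join the queues.

The queue lengths $X(n)$ at the start of super slot $n$ form a Markov chain on $\mathbb Z_+^N$, which is irreducible for large $N$. We call it *stable* if it is positive recurrent. A *network* $\mathcal N$ is the sequence of these chains indexed by $N$. We write $\mathcal N(t)$ for the network with all arrival rates multiplied by $t>0$. Within proofs, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with all other parameters fixed.

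## 4. Stability Analysis for Inhomogeneous CSMA with MPR

### 4.1 Mean-Field Approximation

Let $Z$ be Poisson with mean $\gamma$, and define
$$
\psi(\gamma)=\mathbb E\,s_{Z+1},\qquad \ell(\gamma)=e^{-\gamma}+\tau(1-e^{-\gamma}),\qquad \phi(\gamma)=\frac{\psi(\gamma)}{\ell(\gamma)},\qquad f(\gamma)=\gamma\phi(\gamma). \tag{1}
$$
The function $\phi$ is positive and decreasing. The function $f$ is the throughput function, which [1] assumes to be unimodal.

In state $x$, let $\gamma(x)$ be the sum of the transmission probabilities of the nonempty users. By Le Cam's inequality [17], the number of transmitters is within $O(1/N)$ in total variation of a Poisson variable with mean $\gamma(x)$. The same holds if one user is left out. Hence the mean increment of the queue of a class-$v$ user $i$ is
$$
d_i(x)=p_v\big[r_v\ell(\gamma(x))-\psi(\gamma(x))\mathbf 1\{x_i>0\}\big]+O(N^{-2}), \tag{2}
$$
uniformly in $x$. Up to $O(N^{-2})$, the two terms are the probabilities of an arrival and of a departure. Two or more such events occur at the same user with probability $O(N^{-2})$.

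Let $u_{v,j}$ be the fraction of class-$v$ users with at least $j$ packets. The mean-field dynamics are
$$
\dot u_{v,j}=\tilde\lambda_v(u_{v,j-1}-u_{v,j})-\tilde p_v\phi(\gamma)(u_{v,j}-u_{v,j+1}),\qquad \gamma=\sum_va_vu_{v,1}. \tag{3}
$$
The equations of [1] for the utilizations $\rho_v$ are
$$
r_v=\rho_v\phi(\gamma)\quad\text{for all }v,\qquad \gamma=\sum_va_v\rho_v. \tag{4}
$$
We call $\tau$, $(s_L)$ and $(a_v,r_v)_v$ the *fixed-point data*. We call $\tau$, $(s_L)$ and $(\beta_v,\tilde p_v,\tilde\lambda_v)_v$ the *mean-field data*. They determine (4) and (3), respectively.

**Definition 3 (Stability test).** Fix $M$ and $\tau$. A *fixed-point test* is any rule that accepts or rejects a network from its fixed-point data. A *mean-field test* may use the mean-field data. A test has *factor* $F$ if

1. every accepted network is stable for all large $N$, and
2. $\mathcal N(1/F)$ is accepted whenever $\mathcal N$ is stable for all large $N$.

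### 4.2 Stability of Large Systems

Extend the chain to $(\mathbb Z_+\cup\{\infty\})^N$, with infinite queues remaining infinite. We still write $d_i$ for mean arrivals minus mean departures. For a set $S$ of users, an *$S$-regime* is a stationary law under which exactly the queues in $S$ are infinite.

**Lemma 1.** *Fix $N$ and $\delta>0$. Suppose that $\pi(d_i)\le-\delta$ for every nonempty $S$, every $S$-regime $\pi$, and every $i\in S$ in the highest-numbered class that meets $S$. Then the chain is stable.*

*Proof.* See Appendix A. ∎

**Proposition 2.** *If a network is stable for infinitely many $N$, then*
$$
r_k\le\phi(A_k)\qquad\text{for all }k. \tag{5}
$$

*Proof.* Suppose that $r_k>\phi(A_k)$. While all users in classes $1,\dots,k$ are nonempty, $\gamma(x)\ge A_k-o(1)$. By (2), for large $N$ each of their queues then has drift at least $c/N$, for a constant $c>0$. The increments are bounded. By Azuma's inequality, if these queues start long enough, then with positive probability none of them ever empties. The chain is therefore transient. ∎

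**Proposition 3.** *A network is stable for all large $N$ if*
$$
\sum_va_v\min\Big\{1,\frac{r_v}{\phi(\gamma)}\Big\}<\gamma\qquad\text{for every }\gamma\ge0\text{ with }\phi(\gamma)\le r_1. \tag{6}
$$

*Proof.* See Appendix B. ∎

Both propositions hold for every symmetric channel with the given profile. To compare them, let $R>e\tau$ be the solution of
$$
R\big(\ln(R/\tau)-1\big)=M. \tag{7}
$$
For fixed $\tau$, we have $R\sim M/\ln M$ as $M\to\infty$.

**Theorem 4.** *For monotone profiles of order $M$ and any number of classes, condition (6) is a fixed-point test with factor $R$.*

*Proof.* By the two propositions, it suffices to show that (5) implies (6) for the rates $r_v/R$. We need two properties of $\phi$. Put $\alpha=\ln(R/\tau)$.

First, $e^\gamma\psi(\gamma)$ is non-decreasing and $1\le\ell\le\tau$. Therefore
$$
\frac{\phi(u)}{R\phi(\gamma)}\le e^{\gamma-u-\alpha}\qquad\text{for }0\le u\le\gamma .
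$$
Second, with $Z$ as in (1),
$$
\int_\gamma^\infty\psi(u)\,du=\sum_{j\ge0}s_{j+1}\Pr(Z\le j)=\mathbb E\sum_{j\ge Z}s_{j+1}\le M\psi(\gamma).
$$
Since $\ell$ is non-decreasing, this gives $\int_\gamma^\infty\phi(u)\,du\le M\phi(\gamma)$.

Now let $\phi(\gamma)\le r_1/R$. As $r_1\le\phi(0)$, the first property with $u=0$ shows that $\gamma\ge\alpha$. By (5), $r_v\le\phi(u)$ for $A_{v-1}\le u\le A_v$. Splitting the integral below at $\gamma-\alpha$ and at $\gamma$, we obtain
$$
\sum_va_v\min\Big\{1,\frac{r_v}{R\phi(\gamma)}\Big\}\le\int_0^\infty\min\Big\{1,\frac{\phi(u)}{R\phi(\gamma)}\Big\}du\le(\gamma-\alpha)+(1-e^{-\alpha})+\frac MR .
$$
By (7), the right side equals $\gamma-e^{-\alpha}<\gamma$. ∎

### 4.3 Lower Bounds for Stability Tests

Our main result is that a loss of this order cannot be avoided.

**Theorem 5.** *Fix $\tau\ge1$ and let $C=10^6$. For every sufficiently large $M$ there are three-class networks $\mathcal A,\mathcal B,\mathcal C$ with the same fixed-point data, a monotone profile of order $M$, and a unimodal $f$, such that the following hold for each fixed $t$ and all large $N$.*

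*(a) $\mathcal A$ uses all-or-nothing decoding, and $\mathcal A(t)$ is stable if $t\le1$.*

*(b) $\mathcal B$ has the same users as $\mathcal A$ but uses independent decoding, and $\mathcal B(t)$ is transient if $t\ge C(\ln M)^2/M$.*

*(c) $\mathcal C$ has the same channel as $\mathcal A$, and $\mathcal C(t)$ is transient if $t\ge C(\ln M)/M$.*

*Moreover, for every $t\le1$, the equations (4) for these networks have exactly one solution in $[0,1]^3$, and it lies in $(0,1)^3$.*

The proof occupies Section 5. By the last assertion, the uniqueness criterion of [1] accepts all three networks for all $t\le1$. Note also that, from every state and for every $N$, each individual queue has the same one-step law in $\mathcal A(t)$ as in $\mathcal B(t)$.

**Theorem 6.** *Fix $\tau$, let $M$ be large, and consider monotone profiles of order $M$. Every fixed-point test has factor greater than $M/(C\ln M)$, so the best factor is $\Theta(M/\log M)$. Every mean-field test has factor greater than $M/(C\ln^2M)$.*

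*Proof.* A test with factor $F$ accepts $\mathcal A(1/F)$. A fixed-point test must then accept $\mathcal C(1/F)$, and a mean-field test must accept $\mathcal B(1/F)$. Accepted networks are stable, so Theorem 5 gives both lower bounds. Theorem 4 gives the upper bound. ∎

## 5. All-or-Nothing Decoding vs Independent Decoding

### 5.1 The Three Networks

From now on, $M$ is large in terms of $\tau$, and $N$ is large in terms of both. Put $m=\ln M$ and
$$
\begin{gathered}
a_1=a_2=a_3=\frac M4,\qquad \varepsilon=e^{-a_1},\qquad \eta=\varepsilon M^{-10},\\
r_1=\varepsilon M^{-5},\qquad r_2=r_3=\frac{\eta}{16\tau},\qquad s_1=1,\qquad s_L=\frac{\eta M}{L}\quad(2\le L\le M).
\end{gathered}\tag{8}
$$
In $\mathcal A$ and $\mathcal B$, take $\beta_1=\beta_2=\beta_3=1/3$. In $\mathcal C$, take $(\beta_1,\beta_2,\beta_3)$ proportional to $(M^2,1,M^2)$. In each case $\tilde p_v=a_v/\beta_v$ and $\tilde\lambda_v=r_v\tilde p_v$. Since $\mathbb E[1/(Z+1)]\le1/\gamma$, the profile satisfies
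$$
s_L\ge\eta\ \ (L\le M),\qquad Ls_L\le\eta M\ \ (L\ge2),\qquad \psi(\gamma)\le e^{-\gamma}+4\eta\ \ (\gamma\ge a_1). \tag{9}
$$

Call the users of classes 2 and 3 *light*. Let $K_v$ be the number of nonempty class-$v$ users, and put $y_v=p_vK_v$ and $y=y_2+y_3$.

The idea is as follows. When class 1 is backlogged, the light users alternate between a quiet phase, in which class 1 drains, and a congested phase, in which it grows. Both phases last exponentially long in $N$, and the longer one decides stability. Under all-or-nothing decoding, a short run of lucky receptions serves many light users at once and ends the congestion. Under independent decoding, each user needs its own luck. In $\mathcal C$, the small class 2 starts congestion easily, and the large class 3 makes it hard to end.

**Unimodality and uniqueness.** For $c>0$,
$$
e^\gamma\ell(\gamma)\big(f(\gamma)-c\big)=-c+\sum_{L\ge1}(Ls_L-c\tau)\frac{\gamma^L}{L!}.
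$$
The sequence $Ls_L$ is non-increasing, so the coefficients change sign at most twice. As in [1], we use Descartes' rule for power series [18], which bounds the number of positive zeros by the number of sign changes. Thus $f$ takes each positive value at most twice. It is positive on $(0,\infty)$ and vanishes at $0$ and at infinity, so it is unimodal.

Consider (4) with rates $tr_v$, where $t\le1$. A solution in $[0,1]^3$ has $\rho_2=\rho_3\le r_2/r_1$, and hence $\gamma\le a_1+1$. It also satisfies $f(\gamma)=t\sum_va_vr_v$. Now
$$
0<t\sum_va_vr_v\le\varepsilon M^{-4}<\frac{\varepsilon}{e\tau}\le\phi(a_1+1)\le f(a_1+1).
$$
By unimodality, the equation for $\gamma$ has exactly one root in $[0,a_1+1]$. At this root $\phi(\gamma)>r_1$, so $\rho_v=tr_v/\phi(\gamma)$ lies in $(0,1)$. This proves the last assertion of Theorem 5.

**Monotonicity in $t$.** Couple two copies of a network with different $t$, using common uniform variables for arrivals, transmissions and decoding in each super slot. Suppose that one copy has coordinatewise shorter queues. Its transmitters are then a subset of those in the other copy, and its super slot is no longer. Since $s_L$ is non-increasing, a user that transmits in both copies and succeeds in the larger one also succeeds in the smaller one, under either decoding rule. So the copy with smaller $t$ stays below the other. It therefore suffices to prove (a) at $t=1$, and (b) and (c) at one value of $t$ below each stated bound.

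**A drift bound.** Let $t\le1$ and $g(z)=2^z-1$. Suppose that a light user $i$ of class $v$ departs with probability at least $\kappa\eta p_v/2$ whenever it is nonempty, for some $\kappa\ge1$. Its arrivals in a super slot are dominated by a variable $\xi\sim\mathrm{Bin}(\tau,r_2p_v)$ independent of the transmissions and the decoding, and $\mathbb E\,2^\xi\le1+\eta p_v/8$. Hence
$$
\mathbb E_x\,g(X_i(1))\le g(x_i)-\frac{\kappa\eta p_v}{4}g(x_i)+\frac{\eta p_v}{8}2^{x_i}\le\Big(1-\frac{\kappa\eta p_v}{8}\Big)g(x_i)+\frac{\eta p_v}{8}. \tag{10}
$$
All transmission probabilities sum to at most $3M/4+o(1)$. By Chebyshev's inequality, fewer than $M$ other users transmit with probability at least $1/2$. So (9) shows that the departure bound and (10) hold with $\kappa=1$ in all three networks. Iterating (10) and truncating $g$ gives $\mathbb E_\pi g(X_i)\le1$ for every stationary law $\pi$ under which $X_i$ is finite.

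The next observation compares the lengths of the two phases.

**Lemma 7.** *For a stationary process $X$, a set $H$, and integers $1\le T_0\le T$,*
$$
\Pr\big(X(0)\in H,\ X(n)\notin H\text{ for all }T_0\le n\le T\big)\le T_0/T .
$$

*Proof.* The shifts of this event by $jT_0$, for $0\le j\le\lfloor T/T_0\rfloor$, are disjoint and equally likely. ∎

### 5.2 Case Study 1: Stability of $\mathcal A$

All users of $\mathcal A$ have the same transmission probability $p=3M/(4N)$, and there are at most $M/p$ light users. Put $W(x)=p\sum_{i\text{ light}}g(x_i)$, so that $y\le W$. Let $h=4m+1$ and $\sigma=\varepsilon M^{-4}/3$. In a state with $y\le h$, each nonempty user transmits alone, and hence departs, with probability at least
$$
p(1-p)^{N_1+h/p}=p\big(\varepsilon e^{-h}+o(1)\big)\ge p\sigma. \tag{11}
$$

**Lemma 8.** *In $\mathcal A$, there is an integer $T_0=O(N)$ such that the following hold for every extended state $x$ with finite light queues.*

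*(i) If $W(x)\le4M$, then $y\le1$ at time $T_0$ with probability at least $e^{-18m^2/p}$.*

*(ii) If $y(x)\le1$, then for every $T$, $y$ exceeds $h$ by time $T$ with probability at most $Te^{-20m^2/p}$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 5(a).* We check the hypothesis of Lemma 1. A light user with an infinite queue has $d_i\le p(\eta/16-\eta/2)<0$ in every state. It remains to treat an $S$-regime $\pi$ with $S$ contained in class 1.

For such a regime $\mathbb E_\pi W\le M$, so $\pi(W\le4M)\ge3/4$. Let $H=\{y>h\}$, and suppose that $\pi(H)\ge1/2$. Then $\pi(H\cap\{W\le4M\})\ge1/4$. Take $T=\lfloor e^{19m^2/p}\rfloor$. Lemmas 7 and 8 and the Markov property give
$$
\frac14\,e^{-18m^2/p}\big(1-e^{-m^2/p}\big)\le\frac{T_0}{T}.
$$
This is false for large $N$, because $1/p$ is proportional to $N$ and $T_0=O(N)$. Hence $\pi(y\le h)\ge1/2$. By (11), every $i\in S$ satisfies $\pi(d_i)\le p(\tau r_1-\sigma/2)$, which is negative for $M>6\tau$. ∎

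### 5.3 Case Studies 2 and 3: Transience of $\mathcal B$ and $\mathcal C$

We treat the two networks together. Put
$$
(\theta,Y)=(1,\ 202m^2)\ \text{ for }\mathcal B,\qquad (\theta,Y)=(1/M,\ 20m)\ \text{ for }\mathcal C,
$$
and let $t=3200Y/M$. For large $M$, this $t$ is below $1$ and below the corresponding bound in Theorem 5. Also, in both cases,
$$
\frac{\theta(Y-10m)}{\tilde p_3}>\frac{201m^2}{\tilde p_2}. \tag{12}
$$

Make all class-1 queues infinite. The light queues then form an irreducible Markov chain, which we call the *saturated chain*. By (10) and Foster's criterion, it has a stationary law $\pi$. Let $H=\{y<10m\}$. By (9) and the Poisson approximation, a transmitted packet succeeds with probability at most
$$
\varepsilon e^{-y}+4\eta+o(1)\le\begin{cases}2\varepsilon&\text{in every state},\\ 5.5\,\eta&\text{outside }H.\end{cases} \tag{13}
$$

**Lemma 9.** *The saturated chains of $\mathcal B(t)$ and $\mathcal C(t)$ have the following properties.*

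*(i) Let $v\in\{2,3\}$ and $20m\le Y'\le Y$. From a state with $y_v\ge Y'$, the probability that $y_v$ falls below $10m$ by time $T$ is at most $T\exp\big(M-\theta(Y'-10m)/p_v\big)$.*

*(ii) From every state, the chain reaches $\{y_3\ge Y\}$ by time $N^2$ with probability at least $\frac12\exp(-200m^2/p_2-10m)$.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 5(b) and (c).* Take $T=\lfloor e^{201m^2/p_2}\rfloor$. By Lemma 9(i) and (12), once $y_3\ge Y$, the chain avoids $H$ for $T$ more steps with probability at least $1/2$. Lemma 9(ii) and Lemma 7 with $T_0=N^2$ then give
$$
\pi(H)\cdot\frac14\exp\big(-200m^2/p_2-10m\big)\le\frac{N^2}{T}.
$$
Hence $\pi(H)\to0$. Since $tr_1\ge\varepsilon M^{-6}=\eta M^4$, it follows from (13) that every class-1 user satisfies
$$
\pi(d_i)\ge p_1\big(tr_1-5.5\,\eta-\pi(H)\big)>0 .
$$

By the ergodic theorem and the strong law for martingales with bounded increments, the cumulative arrivals minus departures of each class-1 user tend to $+\infty$. Their infimum over time is therefore finite almost surely. Start the original chain with sufficiently long class-1 queues and drive it with the same random variables. With positive probability it follows the saturated chain forever, and no class-1 queue empties. So it is transient. ∎

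**Remark.** The rates in (8) are exponentially small in $M$ only in order to make $f$ unimodal. Take instead $a_1=\ln M$, so that $\varepsilon=1/M$ and $\eta=M^{-11}$, and let $s_L=\eta$ for $2\le L\le M$. Then (9) still holds and the proofs of (a)–(c) are unchanged, so the same separations occur with polynomially small rates.

## 6. Conclusions

For monotone MPR of order $M$ and fixed $\tau$, the fixed-point equations of inhomogeneous CSMA determine the stability region of large networks up to a worst-case factor $\Theta(M/\log M)$. The correlation between decoding outcomes, which the mean-field dynamics do not record, can by itself change the threshold by a factor $\Omega(M/\log^2M)$. For tests that use the full mean-field data, a gap of order $\log M$ remains between our bounds.

Our examples have a total attempt rate of order $M$ and violate $s_1\le2s_2\le\dots\le Ms_M$. They therefore do not conflict with [8], or with the sufficient condition for avoiding metastability in [1]. We have not determined how large these effects are for the profiles of particular receivers, such as successive compute-and-forward.

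## Appendix A. Proof of Lemma 1

We use the following fact here and in Appendix B. If $U(n)$ is a finite stationary sequence with bounded increments, then its increments have mean zero. Indeed, $(U(n)-U(0))/n$ is bounded and tends to zero in probability.

We may assume $\delta\le1$. Let $w=2N\tau/\delta$, let $v(i)$ be the class of user $i$, and put $d=\sum_iw^{v(i)}d_i$. Consider an $S$-regime $\pi$ with $S$ nonempty, and let $k$ be the highest class meeting $S$. For $i\notin S$, the fact above gives $\pi(d_i)=0$. Since $|d_i|\le\tau$,
$$
\pi(d)\le-\delta w^k+N\tau w^{k-1}\le-1 .
$$

Let $\partial$ be the set of states with an infinite coordinate. It is compact and invariant. The set of infinite coordinates never changes, so every stationary law on $\partial$ is a mixture of regimes and satisfies $\pi(d)\le-1$. The law of an increment depends only on which queues are empty. Hence $d$ is continuous and the extended chain is Feller.

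It follows that, for some $T$,
$$
\frac1T\sum_{n<T}\mathbb E_x\,d(X(n))\le-\frac12\qquad\text{for all }x\in\partial .
$$
Otherwise, choose a violating state for each $T$. A weak limit point of the corresponding occupation measures would be a stationary law on $\partial$ with $\pi(d)\ge-1/2$.

The same inequality holds at a finite state with a coordinate larger than $T$, because that queue cannot empty within $T$ steps. Thus $\sum_iw^{v(i)}x_i$ has $T$-step drift at most $-T/2$ outside a finite set, and bounded drift on that set. Foster's criterion gives positive recurrence. ∎

## Appendix B. Proof of Proposition 3

Suppose that the network is unstable for infinitely many $N$. By Lemma 1, for each such $N$ there are an $S$-regime $\pi_N$ and a user $i\in S$, in the highest class $k$ meeting $S$, with $\pi_N(d_i)>-N^{-2}$. Pass to a subsequence along which $k$ is constant and the array $(u_{v,j})$ converges in law in the compact product space. Let $\mathbb E$ refer to the limit law. Put $\Gamma=\sum_va_vu_{v,1}$, and let $\bar\gamma$ be its essential supremum.

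By (2), $\mathbb E[r_k\ell(\Gamma)-\psi(\Gamma)]\ge0$. Also,
$$
\psi(\Gamma)\ge\phi(\bar\gamma)\ell(\Gamma)\qquad\text{almost surely}. \tag{14}
$$
Hence $\phi(\bar\gamma)\le r_k\le r_1$. We shall show that
$$
u_{v,1}\le\min\{1,\ r_v/\phi(\bar\gamma)\}\qquad\text{almost surely, for every }v. \tag{15}
$$
Multiplying by $a_v$ and summing then contradicts (6) at $\gamma=\bar\gamma$.

Fix $v$ with $\rho:=r_v/\phi(\bar\gamma)<1$, since (15) is trivial otherwise. Then $r_v<r_k$, so $v>k$, and all class-$v$ queues are finite under $\pi_N$. Write $u_j=u_{v,j}$, $\ell=\ell(\Gamma)$ and $\psi=\psi(\Gamma)$.

First apply the zero-mean fact of Appendix A to $(X_i-j)^+$, for $j\ge0$. Average over the class, divide by $p_v$, and let $N\to\infty$. This gives $r_v\mathbb E[\ell u_j]=\mathbb E[\psi u_{j+1}]$. By (14), $\mathbb E[\ell u_{j+1}]\le\rho\,\mathbb E[\ell u_j]$, and so
$$
\mathbb E[\ell u_j]\le\tau\rho^j. \tag{16}
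$$

Next let $j\ge1$. In the $N$-user chain, the increment of $u_j$ has conditional mean $p_vb_j+o(1/N)$, uniformly in the state, where
$$
b_j=r_v\ell\,(u_{j-1}-u_j)-\psi\,(u_j-u_{j+1}).
$$
Its second moment is $O(N^{-2})$, because the total number of arrivals and departures in a super slot has bounded second moment. Stationarity and Taylor's formula therefore give $\mathbb E[\Phi'(u_j)b_j]=0$ for every $\Phi\in C^2[0,1]$. Put $e_j=u_j-\rho^j$. By bounded convergence, $\mathbb E[\mathbf 1\{e_j>0\}b_j]=0$.

By (14) and $u_j\ge u_{j+1}$,
$$
b_j\le\phi(\bar\gamma)\,\ell\,\big[\rho e_{j-1}+e_{j+1}-(1+\rho)e_j\big].
$$
Hence the numbers $\nu_j=\mathbb E[\ell e_j^+]$ satisfy $\nu_{j+1}-\nu_j\ge\rho(\nu_j-\nu_{j-1})$. Since $\nu_0=0\le\nu_1$, they are non-decreasing. By (16), they tend to zero. Thus $\nu_1=0$, which is (15). ∎

## Appendix C. Proof of Lemma 8

**Part (i).** Realize the channel by independent uniform variables $U_n$, with all $L$ packets in super slot $n$ decoded if and only if $U_n\le s_L$. Let
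$$
\kappa=10M,\qquad T_0=\Big\lceil\frac{8\ln\kappa}{\kappa\eta p}\Big\rceil .
$$
Define a law $Q$ by changing only $U_0,\dots,U_{T_0-1}$. Under $Q$ they remain independent, and each lies in $[0,\eta]$ with probability $\kappa\eta<1$, with constant density on this interval and on its complement.

If $U_n\le\eta$, every transmission of at most $M$ packets succeeds. So (10) holds under $Q$ with this value of $\kappa$. Iterating it and summing over the light users gives
$$
\mathbb E_QW(X(T_0))\le4Me^{-\kappa\eta pT_0/8}+\frac M\kappa\le\frac12 .
$$
Hence the event $E=\{y\le1\text{ at time }T_0\}$ has $Q(E)\ge1/2$.

The relative entropy of $Q$ with respect to the original law $P$ satisfies
$$
D(Q\|P)\le T_0\,\kappa\eta\ln\kappa\le\frac{8\ln^2\kappa}{p}+1 .
$$
The data-processing inequality gives $Q(E)\ln(1/P(E))\le D(Q\|P)+\ln2$. Therefore, for large $M$,
$$
\ln\frac1{P(E)}\le\frac{16(m+\ln10)^2}{p}+4\le\frac{18m^2}{p}.
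$$

**Part (ii).** Let $\Lambda$ be the transition kernel of the single queue $z\mapsto(z-B)^++\xi$, where $B\sim\mathrm{Bernoulli}(p\sigma)$ and $\xi\sim\mathrm{Bin}(\tau,r_2p)$ are independent. It maps non-decreasing functions to non-decreasing functions. In stationarity, this queue is nonempty with probability $\tau r_2/\sigma\le M^{-6}/3$. By monotonicity, the same bound holds at all times when it starts empty.

Let $J$ be a set of light users, and let $\Phi\ge0$ be bounded and non-decreasing. We claim that
$$
\mathbb E_x\prod_{i\in J}\Phi(X_i(1))\le\prod_{i\in J}(\Lambda\Phi)(x_i)\qquad\text{whenever }y(x)\le h. \tag{17}
$$
Dominate the arrivals by independent copies of $\xi$, and put $\bar\Phi(z)=\mathbb E\,\Phi(z+\xi)$. If some $\bar\Phi(x_i)$ is zero, so is the left side of (17). Otherwise put
$$
c_i=1-\frac{\bar\Phi((x_i-1)^+)}{\bar\Phi(x_i)}\in[0,1].
$$
The events that different users transmit alone are disjoint. By (11), each has probability at least $p\sigma$ if the user is nonempty. Ignoring all other departures bounds the left side of (17) by
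$$
\Big(1-p\sigma\sum_{i\in J}c_i\Big)\prod_{i\in J}\bar\Phi(x_i)\le\prod_{i\in J}(1-p\sigma c_i)\bar\Phi(x_i)=\prod_{i\in J}(\Lambda\Phi)(x_i).
$$

Let $\zeta$ be the first time at which $y>h$, and suppose that the users in $J$ start empty. Iterating (17) from $\Phi(z)=\mathbf 1\{z>0\}$ gives
$$
\Pr\big(\zeta\ge n,\ X_i(n)>0\text{ for all }i\in J\big)\le(M^{-6}/3)^{|J|}.
$$
At most $1/p$ light users are nonempty at time $0$. If $\zeta=n$, then at least $j=\lceil4m/p\rceil$ initially empty light users are nonempty at time $n$. There are at most $(eM/(pj))^j\le(eM)^j$ sets of $j$ light users. Consequently,
$$
\Pr(\zeta=n)\le(eM)^j(M^{-6}/3)^j\le M^{-5j}\le e^{-20m^2/p}.
$$
Summing over $1\le n\le T$ completes the proof. ∎

## Appendix D. Proof of Lemma 9

Fix $v\in\{2,3\}$ and a state with $y_v\le Y$. Let $D$ be the number of class-$v$ departures in the next super slot. Let $I$ indicate that some empty class-$v$ user receives a packet during it. The increment of $K_v$ is at least $I-D$. Call the event $\{I=1,\ D=0\}$ a *rise*.

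The super slot is idle with probability at most $2\varepsilon$, and $\mathbb ED\le2\varepsilon y_v$ by (13). So it is busy with $D=0$ with probability at least $1-2\varepsilon(1+Y)\ge4/5$. The transmission probabilities of the empty class-$v$ users sum to at least $M/8$. In a busy super slot, one of these users therefore receives a packet with probability at least
$$
1-e^{-\tau tr_2M/8}=1-e^{-25\eta Y}\ge20\eta Y .
$$
Hence
$$
\Pr(\text{rise})\ge16\eta Y. \tag{18}
$$

**Part (i).** We first show that, in both networks,
$$
\mathbb E\,e^{\theta D}\le1+1.8\,\theta\,\mathbb ED. \tag{19}
$$
In $\mathcal C$ we have $\theta D\le1$, so this follows from $e^z\le1+(e-1)z$ on $[0,1]$. In $\mathcal B$, condition on the set of transmitters. If $L\le1$, the same argument applies. If $L\ge2$, then $D$ is binomial with mean $z\le Ls_L\le\eta M$. Its exponential moment is at most $e^{(e-1)z}\le1+1.8z$, because $\eta M$ is small. This proves (19).

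Suppose that $10m\le y_v\le Y$. Then $\mathbb ED\le5.5\,\eta Y$ by (13). We have $e^{\theta(D-I)}\le e^{\theta D}-(1-e^{-\theta})I$, and $1-e^{-\theta}\ge5\theta/8$ because $\theta\le1$. By (18) and (19),
$$
\mathbb E\,e^{\theta(D-I)}\le1+9.9\,\theta\eta Y-10\,\theta\eta Y\le1 .
$$
Thus $e^{-\theta K_v}$ is a supermartingale until $y_v$ leaves $[10m,Y')$.

Suppose that $y_v$ starts at or above $Y'$ and falls below $10m$ by time $T$. Then there is a time $1\le n\le T$ at which it drops below $Y'$, and after which it falls below $10m$ before returning to $Y'$. At that time $K_v\ge Y'/p_v-M$, since $D\le M$. For each fixed $n$, optional stopping bounds the probability of this event by $\exp\big(\theta M-\theta(Y'-10m)/p_v\big)$. A union bound over $n$ proves (i).

**Part (ii).** We first raise $y_2$ to $20m$. While $y_2<20m$, a class-2 rise has probability at least $320m\eta$ by (18). A class-2 departure has probability at most $40m\varepsilon$ by (13). If neither occurs, $K_2$ does not change. Given the past, and given that one of the two occurs in the current step, it is a rise with probability at least
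$$
\frac{8\eta}{8\eta+\varepsilon}\ge4M^{-10}.
$$
One of the two occurs within $\lceil1/\eta\rceil$ steps with probability at least $1/2$. So with probability at least $M^{-10}=e^{-10m}$, a rise occurs within this time and before any class-2 departure.

At most $20m/p_2+1$ consecutive rises are needed. By the strong Markov property, $y_2$ reaches $20m$ within $O(N)$ steps with probability at least $\exp(-200m^2/p_2-10m)$.

From that moment, run the chain until $y_3\ge Y$ or $y_2<10m$. Before this stopping time the state lies outside $H$. By (13) and (18), $K_3$ then has drift at least $16\eta Y-5.5\,\eta Y>0$. Since $0\le K_3\le N$, the stopping time has mean $O(N)$, and so it is at most $N^2/2$ with probability $1-o(1)$. By part (i) with $v=2$ and $Y'=20m$, the probability that $y_2$ falls below $10m$ within $N^2$ steps is $o(1)$. Hence $y_3$ reaches $Y$ within $N^2/2$ further steps with probability at least $1/2$. All these estimates are uniform in the initial state, which proves (ii). ∎
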